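# Fourier concentration from small read at every constant depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Lecomte and Tan proved that a size-$s$ read-$k$ DNF is Fourier-concentrated, at constant error, on $s^{O(\log\log k)}$ coefficients. Later work lowered this to $\mathrm{poly}(s)$ for $k\le s^{O(1/\log\log s)}$, and bounded the Fourier entropy by $O(\log\log k)$ times the total influence. We extend both improvements from DNFs to circuits of every constant depth $D\ge2$.

Suppose that deleting at most $\log k$ literals from each bottom gate of a size-$s$ circuit leaves every variable in at most $k$ bottom gates. We show that the circuit is concentrated, at constant error, on $2^{O_D((\log s)^{D-2}(\log s+\log k\log\log k))}$ coefficients. For $k\le s^{O(1/\log\log s)}$, this removes the $\log\log s$ factor from Tal's bound. It also proves Mansour's conjecture for a class of DNFs whose read can be as large as $s$.

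If instead every variable reaches at most $k$ gates in each layer, we bound the Fourier entropy by $O_D(\log\log k)$ times the total influence, whatever the size. Mansour's conjecture for general DNFs remains open.

## 1 Introduction

How many Fourier coefficients are needed to describe a simple Boolean function? Mansour [Man95] showed that $s^{O(\log\log s)}$ suffice for a size-$s$ DNF at constant error. He conjectured that $\mathrm{poly}(s)$ suffice. Tal [Tal17] extended the upper bound to circuits.

**Tal's theorem.** *A size-$s$ depth-$D$ circuit is $\epsilon$-concentrated on $2^{O_D((\log s)^{D-1}\log\log s\,\log(1/\epsilon))}$ coefficients.*

For DNFs, Lecomte and Tan [LT21] tied the factor $\log\log s$ to the *read*, the largest number of terms that contain a given variable.

**Lecomte and Tan's theorem.** *A size-$s$ read-$k$ DNF is $\epsilon$-concentrated on $(s/\epsilon)^{O(\log\log k\,\log(1/\epsilon))}$ coefficients.*

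Our first result improves this bound, weakens its hypothesis, and applies at every depth. A circuit has *trimmed read $k$* if one can delete at most $\log k$ literals from each bottom gate so that every variable occurs in at most $k$ of the resulting gates. The deletion only serves to measure overlap: the theorem is about the original circuit. The higher layers are unconstrained. Throughout, $s,k\ge4$, $D\ge2$ and $0<\epsilon\le1/2$.

**Theorem 1.** *Let $f$ be computed by a size-$s$ depth-$D$ circuit with trimmed read $k$, and let $L=\log(s/\epsilon)$. Then $f$ is $\epsilon$-concentrated on*
$$2^{O_D\left(L^{D-2}\,(L+\log k\log\log k)\,\log(1/\epsilon)\right)}$$
*coefficients. If $k\le s^{O(1/\log\log s)}$, this is $2^{O_D(L^{D-1}\log(1/\epsilon))}$.*

For DNFs the bound reads $(s/\epsilon)^{O(\log(1/\epsilon))}\,k^{O(\log\log k\,\log(1/\epsilon))}$, which contains Lecomte and Tan's theorem.

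Trimmed read can be far smaller than read. Take a DNF of read $s^{1/\log\log s}$ and add up to $\log s/\log\log s$ arbitrary literals to each term. The read may now be as large as $s$, but Theorem 1 still gives $\mathrm{poly}(s)$ coefficients at constant error.

Our second result has no dependence on size. A circuit is *read-$k$* if every variable has a path to at most $k$ gates in each layer. This includes read-$k$ DNFs, and all formulas in which each variable labels at most $k$ leaves. Write $\mathbb H(f)$ for Fourier entropy and $\mathbb I(f)$ for total influence.

**Theorem 2.** *Let $f$ be computed by a read-$k$ depth-$D$ circuit of any size.*

1. *For every integer $d\ge1$, the part of $f$ of degree at most $d$ is $\epsilon$-concentrated on $(D\log k)^{O(Dd)}/\epsilon^2$ coefficients.*
2. $\mathbb H(f)\le O\big(D\log(D\log k)\big)\cdot\mathbb I(f)$.

The second part is the Fourier entropy–influence conjecture [FK96] for circuits of bounded depth and read. In the first part, a factor $(\log k)^{\Omega(Dd)}$ is necessary for fixed $D$ and large $k$ (Remark 13).

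### 1.1 Other related work

The closest results are three recent ones on read-$k$ DNFs, which we quote from Gheorghiu's account [Ghe27, §1.4].

- Wu and Peng [WP26] prove concentration on $s^{O(\log(1/\epsilon))}$ coefficients for $k\le s^{O(1/\log\log s)}$.
- Gajulapalli and Saraogi [GS26] obtain $(s/\epsilon)^{O(\log(1/\epsilon))}$ in the same range.
- Correia [Cor26] proves $\mathbb H(f)\le O(\log\log k)\,\mathbb I(f)$, together with a moment bound that implies Theorem 2(1) for DNFs, up to the power of $1/\epsilon$.

So we do not claim the case $D=2$ of Theorem 2, or the case of Theorem 1 with $D=2$ and ordinary read at most $s^{O(1/\log\log s)}$. In the latter case, [WP26] is stronger when $\epsilon=s^{-\omega(1)}$. Our contribution is both theorems for all $D\ge3$, and the extension to trimmed read, which applies already to DNFs.

Shmalo [Shm26] proves the entropy bound with constant $O(\log k)$ for read-$k$ unions of halfspaces, which include read-$k$ DNFs. O'Donnell and Tan [OT13] prove it for read-once formulas. Kelman, Kindler, Lifshitz, Minzer and Safra [KKLMS20] show that every Boolean function is concentrated on $\mathbb I(f)^{O_\epsilon(\mathbb I(f))}$ coefficients. For read-$k$ circuits, Theorem 2(2) and Markov's inequality give $(D\log k)^{O(D\,\mathbb I(f)/\epsilon)}$.

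### 1.2 Our techniques

Lecomte and Tan count the ways in which terms can cover a set of variables. That count is specific to depth two, and we replace it by two other arguments. Both use a switching lemma proved in Section 3.

**The 1-norm of a family.** We bound $\sum_{S\in\mathcal F}|\hat f(S)|$ for an *arbitrary* family $\mathcal F$ of small sets. Each $S\in\mathcal F$ has a subset of at most half the maximum size that determines a small "container" for $S$. A read-$k$ circuit has few nonconstant gates once everything outside a container is fixed, so the switching lemma applies with a small loss. We then repeat the argument on the subsets. This gives Theorem 2.

**Blocks.** After a random half of the variables are fixed, the rest split into blocks of size $O(L)$. Every bottom gate lies almost entirely in one block. A random projection that acts on whole blocks then shows that a typical Fourier set consists of a few subsets of blocks and a small remainder. We list the former directly and use the 1-norm bound for the latter.

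**Undoing the restriction.** Hypercontractivity transfers concentration from the restricted functions to the original one. This gives Theorem 1.

## 2 Preliminaries

Logarithms are in base 2, and inputs are uniformly distributed.

### 2.1 Boolean functions and Fourier analysis

For $f:\{-1,1\}^n\to\{-1,1\}$, write $f=\sum_S\hat f(S)x^S$. The *spectral sample* $\mathbf S$ of $f$ equals $S$ with probability $\hat f(S)^2$. Its entropy is $\mathbb H(f)$ and its expected size is $\mathbb I(f)$. A function is *$\epsilon$-concentrated* on a family if the squares of its coefficients outside the family sum to at most $\epsilon$.

We use two standard facts [OD14].

- *Hypercontractivity.* Every real function $b$ satisfies $\|b^{\le d}\|_2^2\le3^d\|b\|_{4/3}^2$, where $b^{\le d}$ is its part of degree at most $d$.
- *Edge isoperimetry.* If the rarer value of $f$ has probability $\alpha$, then $\mathbb I(f)\ge2\alpha\log(1/\alpha)$.

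### 2.2 Circuits

A depth-$D$ circuit has $D$ alternating layers of AND and OR gates. Layer 1, the *bottom*, reads literals. Each other layer reads the one below it, and layer $D$ is the output gate. The *size* is the number of gates. We allow constant gates and assume that no bottom gate mentions a variable twice. A size-$s$ circuit is read-$s$, and fixing variables does not increase size or read.

We write $\mathrm{DT}(f)$ for decision tree depth. It is an upper bound on the degree of $f$.

### 2.3 Restrictions and projections

For $B\subseteq[n]$, let $f_{B|x}$ be the function obtained by fixing the variables outside $B$ according to $x$. In a *$p$-random restriction*, $x$ is uniform and $B$ contains each variable independently with probability $p$.

We also use random projections, in the spirit of [RST15]. Fix a partition of $[n]$ into *blocks* $Y_a$. A *random projection* consists of a uniform $x\in\{-1,1\}^n$ and random subsets $J_a\subseteq Y_a$, all independent, with $\Pr[J_a\ne\emptyset]\le1/2$. It replaces each variable $i\in J_a$ by $x_iz_a$, where $z_a$ is a new variable. Every other variable $i$ becomes the constant $x_i$. Up to signs, a $p$-random restriction with $p\le1/2$ is a projection with singleton blocks.

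Put $\gamma=2^{-17}$. A random projection is *sparse* for a term or bottom gate $T$, viewed as a set of variables, if
$$\sum_a\Pr[J_a\cap T\ne\emptyset]\le\gamma .$$

## 3 Projections and the switching lemma

The next lemma adapts the multi-switching lemmas of Håstad [Hås14] and Impagliazzo, Matthews and Paturi [IMP12] to projections. As in [IMP12], what matters is the ratio of the number of formulas to the depth of the tree. The proof is a weighted form of Razborov's encoding [Raz95, Tha09].

**Lemma 3.** *Let $t,w\ge1$ be integers and let $F_1,\dots,F_m$ be DNFs, with $m\le2^wt$. Apply a random projection that is sparse for all their terms. Except with probability $4^{-t}$, there is a decision tree of depth less than $t$ in the variables $z_a$ such that, at each leaf, every $F_j$ has decision tree depth at most $w$.*

*Proof.* Fix an outcome $(x,J)$. Each projected term is either identically false or a conjunction of literals in $z$.

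*The tree.* We build it in rounds. At the current node, take the least $j$ with $\mathrm{DT}(F_j)>w$. If there is none, the node is a leaf. Otherwise take the first term of $F_j$ that is not identically false, and call its unassigned $z$-variables a *group*. Give the group *trial values* that lower $\mathrm{DT}(F_j)$ by at most the size of the group.

Repeat this, keeping the trial values, until at least $w$ variables have been assigned. Until then $F_j$ is nonconstant, so the next term exists and its group is nonempty. Finally, discard the trial values and let the tree query all the variables of the round.

Suppose the tree has depth at least $t$. Follow a deepest branch to the end of the first round by which at least $t$ variables have been queried. Let $u\ge\max(t,w)$ be the number queried. There are at most $Q=\lceil t/w\rceil$ rounds, and their indices $j$ are nondecreasing. The number of possible index sequences is at most
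$$\binom{m+Q}{Q}\le\big(e(w2^w+1)\big)^Q\le2^{4wQ}\le2^{8u}.$$

*Encoding.* Each of the $u$ variables $z_a$ has a trial value and a *branch value*. It also has a *satisfying value*, which satisfies its literal in the term that introduced it. Define $(x^*,J^*)$ by setting all $u$ variables to their satisfying values. That is, multiply $x$ on $J_a$ by this value and then empty $J_a$.

For each of these variables, in order, record:

- the pair $(a,J_a)$;
- its three values;
- whether it ends a round, ends only a group, or neither.

The last two items have 24 possibilities in total.

*Decoding.* The decoder is given $(x^*,J^*)$, the index sequence and the records. It maintains a projection in which finished rounds have their branch values, finished groups of the current round have their trial values, and the rest of the $u$ variables have their satisfying values. Initially this is $(x^*,J^*)$.

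Under this projection, the term $T$ that introduced the current group is true, and all earlier terms of $F_j$ are false. The decoder therefore finds $T$ before reading the group's records. Those records let it update the projection when the group or round ends. Together, all the records recover $(x,J)$.

*Counting.* We have
$$\Pr[(x,J)]\le\Pr[(x^*,J^*)]\prod 2\Pr[J_a],$$
where the product is over the records and $\Pr[J_a]$ is the probability of the recorded set. Fix $(x^*,J^*)$, the index sequence and an initial segment of the records. These determine the current term $T$, and the next record has $J_a\cap T\ne\emptyset$. By sparsity, the sum of $2\Pr[J_a]$ over possible next records is at most $48\gamma\le2^{-11}$. The failure probability is therefore at most $\sum_{u\ge t}2^{8u}2^{-11u}\le4^{-t}$. ∎

**Lemma 4.** *Let $t,w\ge1$ be integers. Suppose a depth-$D$ circuit has at most $2^wt$ nonconstant gates in each of layers $2,\dots,D$. Apply a random projection that is sparse for every nonconstant bottom gate. Then apply a $(\gamma/w)^{D-2}$-random restriction to the variables $z_a$. Except with probability $2^{-t}$, the result has decision tree depth at most $2^{D-1}t$.*

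*Proof.* We proceed in steps $h=0,\dots,D-2$. Step 0 applies the projection, and each later step applies a fresh $(\gamma/w)$-random restriction. Before step $h$ we have a tree of depth at most $(2^h-1)t$. For $h\ge1$, all gates of layer $h+1$ have decision tree depth at most $w$ at each of its leaves.

At each leaf, the gates of layer $h+2$ are DNFs or negated DNFs. For $h\ge1$ they have width at most $w$. In either case the step's projection is sparse for their terms. Apply Lemma 3 at every leaf with $2^ht$ in place of $t$, and attach the new trees to the leaves that survive the restriction. This fails with probability at most
$$2^{(2^h-1)t}\,4^{-2^ht}=2^{-t}\,2^{-2^ht}.$$
These probabilities sum to at most $2^{-t}$.

The last step concerns only the output gate, so there we apply Lemma 3 with 1 in place of $w$. The final depth is at most $(2^{D-1}-1)t+1$. ∎

## 4 How large can the 1-norm of a family be?

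This section proves the following bound.

**Proposition 5.** *Let $f$ be computed by a read-$k$ depth-$D$ circuit. Let $\mathcal F$ be a family of at most $N$ sets, each of size at most $d$, where $d\ge1$ is an integer. Then*
$$\sum_{S\in\mathcal F}|\hat f(S)|\le\Big(2^{17}\Big(\log k+\frac{\log N}{d}\Big)\Big)^{4Dd}.$$

Let $\partial_Sf(x)=\widehat{f_{S|x}}(S)$. Call $S$ *live at $x$* if $\partial_Sf(x)\ne0$. This does not depend on $x_S$, and $\emptyset$ is always live. As in [LT21], the starting point is $|\hat f(S)|\le\Pr_x[S\text{ is live}]$. We need a version for chains.

**Lemma 6.** *If $S=S_0\supseteq S_1\supseteq\dots\supseteq S_\ell$, then $|\hat f(S)|\le2^{|S|}\Pr_x[\text{all }S_j\text{ are live at }x]$.*

*Proof.* We have $\hat f(S)=\mathbb E\,\partial_Sf$ and $|\partial_Sf|\le1$. Also, $\partial_{S_j}f$ is a signed average of $\partial_{S_{j+1}}f$ over the coordinates in $S_j\setminus S_{j+1}$. So if $S_j$ is live, we can change those coordinates to make $S_{j+1}$ live, and this does not affect $S_0,\dots,S_j$. Hence, whenever $S$ is live, at least one of the $2^{|S|}$ values of $x_S$ makes the whole chain live. ∎

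Inside a small set of variables, few sets are live at a typical input.

**Lemma 7.** *Let $f$ be computed by a read-$k$ depth-$D$ circuit. Let $r,w\ge1$ be integers, and let $V\subseteq[n]$ satisfy $k|V|\le2^wr$. Except with probability $2^{-wr}$ over $x$, at most $(2^{12}w)^{2Dr}$ subsets of $V$ of size at most $r$ are live at $x$.*

*Proof.* First consider a decision tree of depth at most $h$, where $h\ge r$. If $S$ is live at $x$ for this tree, then some input agreeing with $x$ outside $S$ follows a path that queries all of $S$. Otherwise the restriction to $S$ would have degree less than $|S|$. Given $x$, the positions and answers of these queries determine $S$. So the number of live sets of size at most $r$ is at most
$$\sum_{j\le r}2^j\binom hj\le(2eh/r)^r. \tag{1}$$

Now fix the variables outside $V$. At most $k|V|\le2^wr$ gates in each layer remain nonconstant. Add a new bottom layer of fan-in-one gates, for which a $\gamma$-random restriction is sparse. Apply Lemma 4 at depth $D+1$ with $t=4wr$. Put
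$$p=\gamma(\gamma/w)^{D-1},\qquad h=2^{D+2}wr,\qquad\beta(x)=\Pr_B[\mathrm{DT}(f_{B|x})>h],$$
where $B$ is a $p$-random subset of $V$. The lemma gives $\mathbb E\beta\le2^{-4wr}$. Thus $\beta(x)\le2^{-3wr}$ except with probability $2^{-wr}$.

Fix such an $x$, and let $Z$ be the number of live sets to be bounded. Each lies in $B$ with probability at least $p^r$, and is then live at $x_B$ for $f_{B|x}$. There are at most $(e2^w)^r\le2^{3wr}$ subsets of $V$ of size at most $r$. By (1),
$$p^rZ\le(2eh/r)^r+\beta(x)2^{3wr}\le(2^{D+5}w)^r.$$
Since $p^{-1}\le(2^{17}w)^D$, the bound follows. ∎

To reduce to small sets of variables, we use an elementary form of the container method [BMS15, ST15]. The subset below is chosen as in the link argument of [ALWZ20].

**Lemma 8.** *Let $\mathcal G$ be a family of at most $N$ sets of size at most $r$, where $N\ge2$ and $r\ge1$. There are maps $\phi$ and $V$ such that every $S\in\mathcal G$ satisfies*
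$$\phi(S)\subseteq S\subseteq V(\phi(S)),\qquad|\phi(S)|\le r/2,\qquad|V(\phi(S))|\le rN^{2/r}.$$

*Proof.* Let $\deg(U)$ count the members of $\mathcal G$ that contain $U$. Put $\kappa=N^{2/r}$ and
$$V(U)=\{i:\kappa\deg(U\cup\{i\})\ge\deg(U)\}.$$
Since $\sum_i\deg(U\cup\{i\})\le r\deg(U)$, we have $|V(U)|\le r\kappa$ whenever $\deg(U)>0$.

Let $\phi(S)$ be a set $U\subseteq S$ that minimizes $\kappa^{|U|}\deg(U)$. Comparing with $\emptyset$ gives $\kappa^{|U|}\le N$, so $|U|\le r/2$. Comparing with $U\cup\{i\}$ for $i\in S$ gives $S\subseteq V(U)$. ∎

*Proof of Proposition 5.* We may assume $N\ge2$. Put
$$W=\lceil\log k+(\log N)/d\rceil,\qquad\ell=\lfloor\log d\rfloor+1,\qquad r_j=\lfloor d/2^j\rfloor,\qquad w_j=2^{j+2}W.$$
Start with $\mathcal F_0=\mathcal F$. For $j<\ell$, apply Lemma 8 to $\mathcal F_j$ with size bound $r_j$. Call the maps $\phi_j,V_j$, and set $\mathcal F_{j+1}=\phi_j(\mathcal F_j)$. Each family has at most $N$ members, and $\mathcal F_\ell=\{\emptyset\}$. Each $S\in\mathcal F_j$ thus starts a chain $S\supseteq\phi_j(S)\supseteq\cdots\supseteq\emptyset$.

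For $j<\ell$ we have $r_j\ge d/2^{j+1}$. Hence every container $V=V_j(U)$, with $U\in\mathcal F_{j+1}$, satisfies $k|V|\le2^{w_j}r_j$. By Lemma 7, it holds at most
$$Q_j=(2^{14+j}W)^{2Dr_j}$$
live sets of size at most $r_j$, except with probability $2^{-w_jr_j}\le4^{-d}N^{-2}$. There are at most $dN$ containers in all. So these bounds hold simultaneously except with probability $1/N$.

Fix an $x$ at which they hold. Let $X_j$ consist of the members of $\mathcal F_j$ whose whole chain is live. Each $S\in X_j$ is a live subset of $V_j(U)$ for some $U\in X_{j+1}$. Therefore $|X_j|\le Q_j|X_{j+1}|$. Using $\sum r_j\le2d$ and $\sum jr_j\le2d$, we get
$$|X_0|\le\prod_{j<\ell}Q_j\le(2^{15}W)^{4Dd}.$$
At all other inputs, $|X_0|\le N$. Lemma 6 now gives
$$\sum_{S\in\mathcal F}|\hat f(S)|\le2^d\,\mathbb E|X_0|\le2^d\big((2^{15}W)^{4Dd}+1\big)\le(2^{16}W)^{4Dd}.$$
Finally, $W\le2(\log k+(\log N)/d)$. ∎

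## 5 From trimmed read to blocks

Fix a partition of the variables into blocks. A bottom gate is *$\Delta$-local* if all but at most $\Delta$ of its variables lie in a single block. Our first lemma uses the shattering argument familiar from Beck's work on the local lemma [Bec91].

**Lemma 9.** *Suppose a size-$s$ circuit has trimmed read $k$ and bottom fan-in at most $w$. There is an integer $\Delta=O(\log(kw))$ for which the following holds under a $1/2$-random restriction, except with probability $s2^{-w}$. The free variables can be partitioned into blocks of size at most $5w$ so that every nonconstant bottom gate is $\Delta$-local.*

*Proof.* Call the trimmed bottom gates *cores*. A core *survives* if none of its literals receives the value that decides its gate. If a collection of cores has $u$ variables in its union, then all of them survive with probability at most $(3/4)^u\le2^{-2u/5}$.

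Let $\Delta_0=5\log(8k^2w^2)$. Repeatedly pick a surviving core with more than $\Delta_0$ variables outside the cores already picked, until none remains.

Call two cores *adjacent* if some core, possibly one of the two, meets both. This graph has degree at most $k^2w^2$. It therefore has at most $s(ek^2w^2)^m$ connected sets of $m$ vertices.

Consider the connected components of the subgraph on the picked cores. A component with $m$ cores has more than $\Delta_0m$ variables. If it also has more than $5w$ variables, then it has more than $(\Delta_0m+5w)/2$. The probability that such a component exists is at most
$$\sum_{m\ge1}s(ek^2w^2)^m\,2^{-(\Delta_0m+5w)/5}=s2^{-w}\sum_{m\ge1}(e/8)^m\le s2^{-w}.$$

Otherwise, let the free variables of each component form a block, and make all other free variables singletons. No core meets two components, so the blocks are disjoint. The core of a nonconstant gate survives, so it has at most $\Delta_0$ variables outside the components. The gate has at most $\log k$ further variables. Take $\Delta=\lceil\Delta_0+\log k\rceil$. ∎

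For an integer $\Delta\ge1$, define
$$\Phi(S)=\sum_a\min\big(|S\cap Y_a|,\Delta\big).$$
The next lemma bounds $\Phi$ on the spectral sample. It loses a factor $\Delta$ where the usual degree bound loses the bottom fan-in.

**Lemma 10.** *Let $t,w\ge1$ be integers. Let $g$ be computed by a depth-$D$ circuit of size at most $2^w$ whose nonconstant bottom gates are $\Delta$-local. There is an integer $m=O_D(\Delta w^{D-2}t)$, depending only on these parameters, such that the spectral sample of $g$ satisfies*
$$\Pr[\Phi(\mathbf S)>m]\le2^{1-t}.$$

*Proof.* Open each block independently with probability $\gamma/2$. If block $a$ is open, put each of its variables in $J_a$ independently with probability $1/(2\Delta)$. Otherwise let $J_a=\emptyset$. A $\Delta$-local gate meets at most $\frac\gamma2(1+\frac12)\le\gamma$ of the sets $J_a$ in expectation, so Lemma 4 applies.

Following this projection by the restriction in Lemma 4 amounts to lowering the opening probability to
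$$p=\tfrac\gamma2(\gamma/w)^{D-2}.$$
Let $G$ be the resulting function of $z$, and put $h=2^{D-1}t\ge2$. Then $\Pr[\mathrm{DT}(G)>h]\le2^{-t}$.

Write $\mathrm{odd}(S)=\{a:|S\cap J_a|\text{ is odd}\}$. Then
$$G(z)=\sum_S\hat g(S)\,x^Sz^{\mathrm{odd}(S)}.$$
The characters $x^S$ are orthonormal. Hence, for $\mathbf S$ independent of $J$,
$$\Pr[|\mathrm{odd}(\mathbf S)|>h]=\mathbb E\sum_{|A|>h}\hat G(A)^2\le2^{-t}. \tag{2}$$

For fixed $S$, the quantity $|\mathrm{odd}(S)|$ is a sum of independent indicators, with mean
$$\mu=\frac p2\sum_a\Big(1-(1-1/\Delta)^{|S\cap Y_a|}\Big)\ge\frac{p\,\Phi(S)}{4\Delta}.$$
Set $m=\lceil16\Delta h/p\rceil$. If $\Phi(S)>m$, then $\mu>4h\ge8$. Chebyshev's inequality then gives $|\mathrm{odd}(S)|>\mu/2>h$ with probability at least $1/2$. Combining this with (2) proves the lemma. ∎

**Corollary 11.** *In Lemma 10, suppose also that the blocks have size at most $5w$, that $w\ge2$, and that there are $n\le w2^w$ variables. Then*
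$$\sum_{S:\,\Phi(S)\le m}|\hat g(S)|\le M,\qquad\text{where }\log M=O_D\big(w^{D-2}t\,(w+\Delta\log w)\big).$$

*Proof.* Call a block *heavy* for $S$ if it contains at least $\Delta$ elements of $S$. If $\Phi(S)\le m$, at most $m/\Delta$ blocks are heavy, and at most $m$ elements of $S$ lie outside them. There are at most $(1+n2^{5w})^{m/\Delta}$ ways to choose the heavy blocks and their intersections with $S$.

Fix one such choice. Let $B$ be the complement of the heavy blocks, and let $U=S\setminus B$. For $R\subseteq B$ we have $\hat g(U\cup R)=\mathbb E_x[x^U\,\widehat{g_{B|x}}(R)]$. Therefore
$$\sum_{R\subseteq B,\ |R|\le m}|\hat g(U\cup R)|\le\mathbb E_x\sum_{|R|\le m}|\widehat{g_{B|x}}(R)|\le w^{O(Dm)}.$$
The last step is Proposition 5 with read $2^w$ and $N=(n+1)^m$. Thus $\log M=O(mw/\Delta+Dm\log w)$, as claimed. ∎

It remains to undo the restriction of Lemma 9. We use hypercontractivity on restricted Fourier coefficients, an idea that also underlies [KKLMS20].

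**Lemma 12.** *Let $0<\delta,\theta\le1$, and let a Boolean function $g$ be $\delta$-concentrated on sets of size at most $d$. Suppose that under a $1/2$-random restriction, the coefficients of absolute value less than $\theta$ have expected total squared weight at most $3\delta$. Then $g$ is $17\delta$-concentrated on $(3^d/(\delta\theta))^4$ coefficients.*

*Proof.* Let $\eta(B)$ be that expected weight, conditioned on the set of free variables being $B$. Since $B$ and $\bar B$ have the same distribution, we can fix $B$ with $\eta(B)+\eta(\bar B)\le6\delta$. For $U\subseteq B$, put
$$\psi_U(x)=\widehat{g_{B|x}}(U)=\sum_{R\subseteq\bar B}\hat g(U\cup R)\,x^R.$$
Then $\sum_U\|\psi_U\|_2^2=1$. Let $\tau=\delta\theta3^{-d}$, and call $U$ *light* if $\|\psi_U\|_2<\tau$. At most $\tau^{-2}$ sets are not light.

Write $\psi_U=a_U+b_U$, where $a_U=\psi_U\mathbf 1[|\psi_U|<\theta]$. Then $\sum_U\|a_U\|_2^2=\eta(B)$. If $U$ is light, $b_U$ is supported on a set of measure at most $\tau^2/\theta^2$. Hypercontractivity and Hölder's inequality give
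$$\|b_U^{\le d}\|_2^2\le3^d\|b_U\|_{4/3}^2\le3^d(\tau/\theta)\|b_U\|_2^2\le\delta\|\psi_U\|_2^2.$$
So the sets $S$ with $|S|\le d$ and $S\cap B$ light have weight at most
$$\sum_{U\text{ light}}\|\psi_U^{\le d}\|_2^2\le2\eta(B)+2\delta.$$

The same argument applies to $\bar B$. Keep the at most $\tau^{-4}$ sets $S$ for which neither $S\cap B$ nor $S\cap\bar B$ is light. The discarded weight is at most $12\delta+4\delta+\delta$. ∎

## 6 Proof of our main theorems

### 6.1 Circuits of small trimmed read

*Proof of Theorem 1.* Set
$$\delta=\epsilon/100,\qquad w=\lceil\log(s/\delta)\rceil=O(L),\qquad t=\lceil\log(2/\delta)\rceil=O(\log(1/\epsilon)).$$
Replace every bottom gate of fan-in greater than $w$ by its more likely value. The resulting function $g$ differs from $f$ with probability at most $s2^{-w-1}$, so $\|f-g\|_2^2\le2\delta$. Its circuit still has trimmed read $k$. It involves at most $sw\le w2^w$ variables, and we discard the others.

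First apply Lemma 10 to $g$ with singleton blocks and $\Delta=w$. Here $\Phi(S)=|S|$. So $g$ is $\delta$-concentrated on sets of size at most some $d=O_D(w^{D-1}t)$.

Next take a $1/2$-random restriction. Except with probability $\delta$, Lemma 9 provides blocks with $\Delta=O(\log(kw))$. By Lemma 10 and Corollary 11, the restricted function is then $\delta$-concentrated on a family of 1-norm at most $M$, where
$$\log M=O_D\big(w^{D-2}t\,(w+\log(kw)\log w)\big).$$
Within that family, the coefficients of absolute value less than $\theta=\delta/M$ have squared weight at most $\delta$. Adding the weight outside the family and the failure probability, we obtain the hypothesis of Lemma 12.

Thus $g$ is $17\delta$-concentrated on $(3^dM/\delta^2)^4$ coefficients. The weight of $f$ outside the same family is at most $2(17\delta)+2(2\delta)\le\epsilon$.

Finally, $\log^2w=O(w)$ and
$$\log k\log w=O(w+\log k\log\log k).$$
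Indeed, if $\log k\le\sqrt w$ then the left side is $O(w)$, and otherwise $\log w\le2\log\log k$. This gives the stated bound. ∎

### 6.2 Read-$k$ circuits of any size

*Proof of Theorem 2.* Let $a_1\ge a_2\ge\cdots$ be the absolute values of the coefficients of degree at most $d$. Fix $j$ and put $y=(\log j)/d$. Then
$$\log k+y\le(1+y)\log k\le32D\,2^{y/(16D)}\log k.$$
Apply Proposition 5 to the $j$ largest coefficients. With $A=(2^{22}D\log k)^{4D}$, it gives $ja_j\le A^dj^{1/4}$. That is,
$$a_j\le A^dj^{-3/4}. \tag{3}$$
Therefore $\sum_{j>N}a_j^2\le2A^{2d}N^{-1/2}$. Taking $N=\lceil4A^{4d}/\epsilon^2\rceil$ proves part 1.

For part 2, (3) gives $\sum_ja_j^{3/2}\le9A^{3d/2}\le2^{-d}A^{2d}$. Summing over $d\ge1$,
$$\sum_{S\ne\emptyset}|\hat f(S)|^{3/2}A^{-2|S|}\le1.$$
Put $q(S)=\hat f(S)^2$ and $v=1-q(\emptyset)$. We may assume $v>0$. Jensen's inequality, over the nonzero coefficients, yields
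$$\sum_{S\ne\emptyset}q(S)\log\big(q(S)^{-1/4}A^{-2|S|}\big)\le v\log(1/v).$$
Rearranging and adding the term for $\emptyset$,
$$\mathbb H(f)\le8\,\mathbb I(f)\log A+4v\log\frac1v+(1-v)\log\frac1{1-v}.$$

The last term is at most $2v\le2\,\mathbb I(f)$. If the rarer value of $f$ has probability $\alpha$, then $\alpha\le v\le4\alpha$. Edge isoperimetry then gives $v\log(1/v)\le2\,\mathbb I(f)$. Hence $\mathbb H(f)\le(8\log A+10)\,\mathbb I(f)$. ∎

**Remark 13.** The dependence on $k$ in Theorem 2(1) is needed. Let $r\ge3$ be odd, and let $g$ be the $(D-1)$-fold composition of majority on $r$ bits. Let $f$ be the AND of $d$ disjoint copies of $g$. Write the successive majorities alternately as monotone CNFs and DNFs, and merge adjacent gates of the same type. This gives a depth-$D$ formula for $f$ of read $k=2^{r(D-1)}$.

Each degree-one coefficient of $g$ has absolute value at least $(4r)^{-(D-1)/2}$. Consider the $r^{(D-1)d}$ sets with one variable from each copy. Their coefficients in $f$ are equal in absolute value and have total weight at least $4\cdot4^{-Dd}$. For $\epsilon=4^{-Dd}$, we must therefore keep at least
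$$\frac34\Big(\frac{\log k}{D-1}\Big)^{(D-1)d}$$
of them, whereas $\epsilon^{-2}$ is only $2^{4Dd}$. This example concerns the low-degree part, and does not show that the term $\log k\log\log k$ in Theorem 1 is necessary.

## 7 Conclusion

### 7.1 Open problems

Every size-$k$ DNF has trimmed read $k$. Replacing $\log k\log\log k$ in Theorem 1 by anything asymptotically smaller would therefore improve Mansour's theorem for all DNFs. We have not done this.

Two other questions are suggested by the proofs. First, can $\log(s/\epsilon)$ be replaced by $\log s$ in Theorem 1, as [WP26] achieves for DNFs of small ordinary read? Second, can the constant in Theorem 2(2) be $O(\log\log k)$ for formulas of unbounded depth?

### 7.2 Beyond disjoint blocks

Theorem 1 uses trimmed read only to obtain the partition in Lemma 9. Its proof therefore applies to any circuit whose typical restriction has such a partition. Dense formulas, such as those with $s$ terms of width $\log s$ on $\log^2s$ variables, need not have one. It would be interesting to find a version of Lemma 10 for overlapping blocks that covers them.

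## References

- [ALWZ20] R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. STOC 2020.
- [Bec91] J. Beck. An algorithmic approach to the Lovász local lemma I. *Random Structures & Algorithms*, 1991.
- [BMS15] J. Balogh, R. Morris, W. Samotij. Independent sets in hypergraphs. *J. Amer. Math. Soc.*, 2015.
- [Cor26] Correia, 2026. Theorem 7 and Section 8, as reported in [Ghe27, §1.4].
- [FK96] E. Friedgut, G. Kalai. Every monotone graph property has a sharp threshold. *Proc. Amer. Math. Soc.*, 1996.
- [Ghe27] A. Gheorghiu. Efficient agnostic learning of DNFs with queries. arXiv:2612.45248.
- [GS26] Gajulapalli and Saraogi, 2026. Theorem 1.5, as reported in [Ghe27, §1.4].
- [Hås14] J. Håstad. On the correlation of parity and small-depth circuits. *SIAM J. Comput.*, 2014.
- [IMP12] R. Impagliazzo, W. Matthews, R. Paturi. A satisfiability algorithm for AC⁰. SODA 2012.
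- [KKLMS20] E. Kelman, G. Kindler, N. Lifshitz, D. Minzer, M. Safra. Towards a proof of the Fourier-entropy conjecture? *Geom. Funct. Anal.*, 2020.
- [LT21] V. Lecomte, L.-Y. Tan. Sharper bounds on the Fourier concentration of DNFs. arXiv:2109.04525.
- [Man95] Y. Mansour. An $O(n^{\log\log n})$ learning algorithm for DNF under the uniform distribution. *J. Comput. Syst. Sci.*, 1995.
- [OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [OT13] R. O'Donnell, L.-Y. Tan. A composition theorem for the Fourier entropy-influence conjecture. arXiv:1304.1347.
- [Raz95] A. Razborov. Bounded arithmetic and lower bounds in Boolean complexity. *Feasible Mathematics II*, 1995.
- [RST15] B. Rossman, R. Servedio, L.-Y. Tan. An average-case depth hierarchy theorem for Boolean circuits. FOCS 2015.
- [Shm26] Y. Shmalo. Fourier entropy of threshold functions and their compositions. arXiv:2610.16069.
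- [ST15] D. Saxton, A. Thomason. Hypergraph containers. *Invent. Math.*, 2015.
- [Tal17] A. Tal. Tight bounds on the Fourier spectrum of AC⁰. CCC 2017.
- [Tha09] N. Thapen. Notes on switching lemmas. Manuscript, 2009.
- [WP26] Wu and Peng, 2026. Theorem 1, as reported in [Ghe27, §1.4].
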